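\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{enumerate}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\Cov}{\operatorname{Cov}}

\begin{document}
\title[Natural selection in the $N$-player war of attrition]{Natural selection in the $N$-player war of attrition: stability with and without an ESS}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In the static $N$-player \textit{War of Attrition} of J. Haigh and C. Cannings every player commits to a waiting time, and increasing prizes are handed out in order of departure. The game has one symmetric equilibrium, but often no evolutionarily stable strategy (ESS).

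In this paper we determine, apart from a borderline case, when this equilibrium is stable under the replicator dynamics. If an explicit entire function has no zeros in the closed right half-plane, then every population that starts near the equilibrium, in relative entropy and Wasserstein distance, stays near it and converges to it in Wasserstein distance. This holds although there is no spectral gap. If there is a zero in the open right half-plane, then a generic population, in a natural class of densities, has no limit at all.

For prizes sampled from a function $V$, the case of large $N$ is governed by the Laplace transform of the limit strategy. If the transform has no zeros in the closed right half-plane, and $V$ is $\mathcal C^2$ with $V'>0$ and $V'(0)<V'(1)$, the stability is uniform in all large $N$. We deduce that, for all large $N$, strictly concave prize functions give instability, while an open set of prize functions gives a stable equilibrium in games that have no ESS.
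\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Game theory is used in biology on the understanding that natural selection does the work which, in economics, is done by rational choice. The evolutionarily stable strategy of J. Maynard Smith and G. R. Price \cite{MP} is a static test for the outcome of selection. The process itself is usually modelled by the replicator dynamics of P. Taylor and L. Jonker \cite{TJ}. In a two-player game with finitely many strategies every ESS is asymptotically stable \cite{HSS}, and a completely mixed equilibrium that fails the test can still be examined by linearization. With a continuum of strategies both steps become difficult. An ESS need not be stable \cite{OR2}. Moreover, the linearization at a mixed equilibrium is typically a compact operator, so that its spectrum contains zero and the principle of linearized stability does not apply.

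The classical game with a continuum of strategies is the war of attrition \cite{M}, whose two-player ESS was analysed by D. T. Bishop and C. Cannings \cite{BC}. In 1989 J. Haigh and C. Cannings \cite{HC} extended the game to $N$ players. In their \textit{dynamic model} the players choose new waiting times after each departure, and for increasing prizes there is an ESS. In their \textit{static model} the waiting times are chosen once, and an ESS may fail to exist. P. Helgesson and B. Wennberg \cite{HW} took the prizes $V_k=V(k/N)$ and showed that both models lead to the distribution $V^{-1}$ of waiting times as $N\to\infty$. They proved that the static model has an ESS if the prizes are convex, and none for large $N$ if $V(u)=u^a$ with $0<a<1$. They expected the same failure when $V$ is neither convex nor concave. This leaves the question for which the ESS is a substitute: does selection sustain the equilibrium of the static model?

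The earlier stability theory for a continuum of strategies that we know of rests on sign conditions. I. Bomze \cite{B} and J. Oechssler and F. Riedel \cite{OR1,OR2} use strengthened forms of the ESS property, and \cite{HOR,ALSA} treat other dynamics under monotonicity or dissipativity. In the other direction, E. Hopkins and R. M. Seymour \cite{HS}, see also \cite{S}, derive the instability of dispersed price equilibria from positive definiteness. For non-convex prizes and large $N$ the quadratic form of the static model is indefinite, and none of this applies. The work closest in spirit to ours is that of A. Eriksson, K. Lindgren and T. Lundh \cite{ELL} on a two-player war of attrition with implicit time cost. By computing eigenvalues and by simulation they found a range of parameters in which the equilibrium appears to be dynamically but not evolutionarily stable.

Here we prove a nonlinear stability criterion for the static model with strictly increasing prizes. Section \ref{sec:prel} attaches an entire function $\Delta$ to the game. If $\Delta$ has no zeros with $\re z\ge0$, the equilibrium is locally asymptotically stable, in the sense of Theorem \ref{thm:stable}. If it has a zero with $\re z>0$, a generic population from the class $\X$ of Section \ref{sec:non} never converges (Theorem \ref{thm:unstable}). For large $N$ the place of $\Delta$ is taken by
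\[
 \Lambda(z)=\int_0^1e^{-zV(u)}\,du,
\]
the Laplace transform of the limit strategy of \cite{HW}. If $V$ is $\mathcal C^2$ with $V'>0$ and $V'(0)<V'(1)$, and $\Lambda$ has no zeros with $\re z\geq0$, we obtain a basin of attraction whose size is the same for all large $N$ (Theorem \ref{thm:uniform}). Section \ref{sec:prop} draws the consequences. Every ESS of the static model is stable, but the converse is false. The expectation of \cite{HW} is correct for $\mathcal C^2$ prize functions with $V'>0$, and yet, for large $N$, an open set of these games without an ESS have a stable equilibrium.

The proof starts from the relative entropy, the usual Lyapunov function of \cite{HSS,B}. In our setting it need not decrease. We insert a weight that makes it decrease along all slowly varying perturbations, and we control the remaining ones by a Laplace transform in time. The second step borrows from the frequency methods of control theory.

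\section{Preliminaries and Introductory Results}\label{sec:prel}

Let $N\ge2$, put $n=N-1$, and fix prizes $V_1<\dots<V_N$. The player with the $k$'th shortest waiting time receives $V_k$, ties being broken at random. Everybody pays for the time spent in the game, which ends when one player remains. We subtract $V_1$ from all prizes and define
\[
 \varphi(u)=\sum_{k=0}^{n}(V_{k+1}-V_1)\binom nk u^k(1-u)^{n-k},\qquad \kappa(u)=1-u^n .
\]
We call $V$ a \textit{regular prize function} if $V\in\mathcal C^2[0,1]$, $V(0)=0$ and $V'>0$ on $[0,1]$. The limit game of \cite{HW}, referred to as the case $N=\infty$, is given by $\varphi=V$ and $\kappa\equiv1$ for a regular $V$. In all cases $\varphi(0)=0$ and $\varphi'>0$ on $[0,1]$. For a cdf $F$ on $\R_+$ put
\[
 U(x;F)=\varphi(F(x))-\int_0^x\kappa(F(y))\,dy,\qquad
 \bar U(F)=\int_0^1\varphi\,du-\int_0^\infty(1-F)\kappa(F)\,dx .
\]
If the opponents use $F$, then $\bar U(F)$ is the payoff of $F$, and $U(x;F)$ is the payoff of the waiting time $x$ whenever $x$ is not an atom of $F$.

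Let $T=\int_0^1\varphi'/\kappa\,du$, so that $T=\infty$ for finite $N$ and $T=V(1)$ for $N=\infty$. The equilibrium found in \cite{HC,HW} is the cdf $G$ with density $g$ given by
\[
 g=\frac{\kappa(G)}{\varphi'(G)}\quad\text{on }[0,T),\qquad G(0)=0,\qquad G=1\quad\text{on }[T,\infty).
\]
It satisfies $U(x;G)=0$ on $[0,T)$. Since $\kappa(u)\ge1-u$, its mean $\mu_G$ is at most $\varphi(1)$. We need its uniqueness in the following form, which is proved in Appendix \ref{app:unique}.

\begin{lemma}\label{lem:unique}
Let $F$ be a cdf on $\R_+$, concentrated on $[0,T]$ if $N=\infty$. If $U(x;F)\le\bar U(F)$ for almost every $x\in[0,T)$, then $F=G$.
\end{lemma}

A \textit{population} is a probability density $f$ on $\R_+$ with finite mean $\mu$, and $F$ denotes its cdf. It evolves by the replicator equation
\begin{equation}\label{rep}
 \partial_tf_t(x)=f_t(x)\big(U(x;F_t)-\bar U(F_t)\big).
\end{equation}
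Thus $x$ is time within a contest and $t$ is evolutionary time. In Appendix \ref{app:exist} we construct the solution for all $t\geq0$ and justify the differentiations under the integral sign made below.

A heuristic argument shows what to expect. Take $N=\infty$ and put $\alpha=F-G$. Since $gV'(G)=1$, the linearization of \eqref{rep} on $[0,T]$ is $\partial_t\partial_x\alpha=\alpha-c(t)g$, where $c(t)$ is the change in mean payoff. A mode $\alpha=e^{t/z}a(x)$ must solve $a'=z(a-cg)$ for a constant $c$, with $a(0)=a(T)=0$. This is possible with $a\ne0$ exactly when $\int_0^Te^{-zx}g(x)\,dx=0$, that is, when $\Lambda(z)=0$. The growth rates are thus the reciprocals of the zeros of $\Lambda$. They accumulate at the origin, so even if all modes decay we have no rate of decay with which to absorb the nonlinear terms.

We now set up the exact equations. The distance of a population from $G$ is measured by
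\[
 H=\int_0^Tg\log\frac gf\,dx,\qquad W=\int_0^\infty|\alpha|\,dx,\qquad \sigma=\sup|\alpha|,\qquad \|\alpha\|^2=\int\alpha^2\,dG .
\]
Here $H=H(F)$ is the relative entropy and $W=W(F)$ is the Wasserstein distance. We have
\begin{equation}\label{dist}
 2\sigma^2\le H,\qquad \sigma^2\le\frac{2W}{\min\varphi'},\qquad \frac{\sigma^3}{3}\le\|\alpha\|^2\le\sigma^2 .
\end{equation}
The first inequality is Pinsker's. The lower bounds for $W$ and $\|\alpha\|$ hold because $F$ is monotone: to the right of a point where $\alpha>0$, and to the left of one where $\alpha<0$, the value of $|\alpha|$ falls no faster than $G$ changes.

We identify functions of $x\in[0,T)$ with functions of $u=G(x)\in[0,1)$. Then $du=dG$, $dx=(\varphi'/\kappa)\,du$, and $\|\cdot\|$ is the norm of $L^2=L^2(0,1)$. A function of $u$, such as $\varphi'$, is evaluated at $G(x)$ when no argument is shown. Define
\[
 I(x)=\int_0^x(F^n-G^n)\,dy\quad(N<\infty),\qquad I(x)=-(x-T)_+\quad(N=\infty).
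\]
Then $U(x;F)=\rho+I$ on $\R_+$, where $\rho=\varphi(F)-\varphi(G)$. The derivative $I_x$ satisfies $|I_x|\le1$ and $\alpha I_x\ge0$. For a positive weight $w\in\mathcal C^1[0,1]$ put
\[
 H_w=\int_0^\infty w\Big(f-g-g\log\frac fg\Big)dx,\qquad E_w=\int_0^\infty w\,\alpha I_x\,dx,\qquad E=\int_0^\infty\alpha I_x\,dx,
\]
where the first integrand is $wf$ when $g=0$. All integrands are nonnegative. Hence $H_w$ is comparable to $H$, $E_w$ is comparable to $E$, and $0\le E\le W$. Finally, let
\[
 B=\int_G^F\big(\varphi(v)-\varphi(G)\big)dv,\qquad R=\varphi(F)-\varphi(G)-\varphi'\alpha .
\]

\begin{lemma}\label{lem:id}
Every solution of \eqref{rep} satisfies
\begin{align}
 \bar U&=\int(\varphi'\alpha+I)\,dG-E,\label{id1}\\
 \partial_t\alpha(x)&=\int_0^x(\varphi'\alpha+I-\bar U)\,dG+B+(I-\bar U)\alpha-\int_0^x\alpha I_x\,dy,\label{id2}
\end{align}
and, if $H(F_0)<\infty$,
\begin{equation}\label{id3}
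 \frac{d}{dt}H_w=-\int(w'B+wR)\,dG-\int w'\alpha(I-\bar U)\,dG-E_w .
\end{equation}
\end{lemma}

\begin{proof}
Differentiation in $x$ gives $dB=\rho\,d\alpha+R\,dG$. By \eqref{rep},
\[
 \partial_t\alpha(x)=\int_0^x(\rho+I-\bar U)(dG+d\alpha),\qquad \frac d{dt}H_w=\int_0^\infty w(\rho+I-\bar U)\,d\alpha .
\]
We substitute $\rho\,d\alpha=dB-R\,dG$ and integrate by parts to get \eqref{id2} and \eqref{id3}. There are no terms at infinity, since $|I\alpha|\le x|\alpha|\to0$ when the means are finite. Letting $x\to\infty$ in \eqref{id2} gives \eqref{id1}.
\end{proof}

To describe the linear part of \eqref{id2}, let $b=-\kappa'\varphi'/\kappa$. For $N=\infty$ this is zero, and for finite $N$ we have $b\,du=nG^{n-1}dx$. Since $nu^{n-1}(1-u)\le1-u^n$,
\begin{equation}\label{b}
 0\le(1-u)b(u)\le\varphi'(u).
\end{equation}
For complex-valued $\alpha\in L^2$ we set
\[
 J\alpha(u)=\int_0^ub\alpha\,dv,\quad A\alpha=\varphi'\alpha+J\alpha,\quad \ell(\alpha)=\int_0^1A\alpha\,dv,\quad L\alpha(u)=\int_0^u\big(A\alpha-\ell(\alpha)\big)dv .
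\]
Thus $A\alpha$ is the first variation of the payoff, and the linearized equation is $\partial_t\alpha=L\alpha$. By \eqref{b} and Hardy's inequality $J$ is bounded on $L^2$. So $L$ is bounded from $L^2$ into the Sobolev space $H^1_0(0,1)$, and it is compact on $L^2$.

Let $K$ be the Volterra operator
\[
 Ky(u)=\int_0^uAy\,dv=\int_0^u\big(\varphi'(v)+(u-v)b(v)\big)y(v)\,dv,
\]
whose kernel lies between $\varphi'(v)$ and $2\varphi'(v)$. For $z\in\mathbb C$ the equation $y=u+zKy$ has the unique solution $y_z=\sum_{j\geq0}z^jK^ju$, where $u$ stands for the identity function. We define
\[
 \Delta(z)=y_z(1).
\]
This is an entire function with $\Delta(0)=1$, and $|y_z|\le e^{2\varphi(1)|z|}$ on $[0,1]$.

\begin{lemma}\label{lem:spec}
The nonzero eigenvalues of $L$ are the reciprocals of the zeros of $\Delta$. If $N=\infty$, then $\Delta(z)=e^{zV(1)}\Lambda(z)$.
\end{lemma}

\begin{proof}
We have $L\alpha=K\alpha-u\,K\alpha(1)$. If $\alpha=zL\alpha\neq0$, then $\alpha$ is a multiple of $y_z$ and $\alpha(1)=0$, so $\Delta(z)=0$. Conversely, $\Delta(z)=0$ means $zKy_z(1)=-1$, and then $y_z=zLy_z$. When $b=0$ the equation for $y_z$ reads $y'=1+z\varphi'y$, $y(0)=0$, and it gives $y_z(1)=\int_0^1e^{z(\varphi(1)-\varphi(u))}du$.
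\end{proof}

\begin{definition}
The game satisfies \textit{condition} (S) if $\Delta$ has no zeros with $\re z\ge0$ and, in case $N=\infty$, also $V'(0)<V'(1)$.
\end{definition}

\section{Convergence in the static model}\label{sec:conv}

In this section we prove that (S) implies stability. For the first three lemmas we fix a game satisfying (S). The letter $C$ denotes constants that may change from line to line. Since either $\kappa(1)=0$ or $\varphi'(0)<\varphi'(1)$, we can choose $\varepsilon>0$ with
\begin{equation}\label{eps}
 (1+\varepsilon)\frac{\kappa(1)^2}{\varphi'(1)^2}<\frac1{\varphi'(0)^2}.
\end{equation}
Our weight is
\[
 w(u)=\frac{1+\varepsilon u}{\varphi'(u)},
\]
so that $(w\varphi')'=\varepsilon$ whatever the sign of $\varphi''$. With this weight \eqref{id3} leads to the quadratic form
\[
 Q(\alpha)=-\frac\varepsilon2\|\alpha\|^2-P(\alpha)-\re\int_0^1w'\bar\alpha\big(J\alpha-\ell(\alpha)\big)du,\qquad P(\alpha)=\int_0^1wb|\alpha|^2du .
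\]
If $\alpha\in H_0^1$, then $|\alpha|\le C\sqrt{1-u}$, so $b\alpha$ is integrable, and an integration by parts gives
\begin{equation}\label{QL}
 Q(\alpha)=\re\int_0^1w\,\bar\alpha'\,(L\alpha)'\,du .
\end{equation}
The form $Q$ need not be negative. The next lemma says that it is negative on perturbations which move slowly.

\begin{lemma}\label{lem:garding}
There are $c\in(0,1)$ and $C$ such that
\[
 Q(\alpha)\le-c\big(\|\alpha\|^2+P(\alpha)\big)+C\|L\alpha\|^2
\]
for all $\alpha\in L^2$ with $P(\alpha)<\infty$.
\end{lemma}

\begin{proof}
We first consider the kernel of $L$. If $L\alpha=0$, then $A\alpha$ is constant, so $(\varphi'\alpha)'=-b\alpha=(\kappa'/\kappa)\varphi'\alpha$, and $\alpha$ is a multiple of $\alpha_0=\kappa/\varphi'$. We have $J\alpha_0=1-\kappa$ and $\ell(\alpha_0)=1$. Therefore
\[
 Q(\alpha_0)=\int_0^1\Big(-\frac{(w\varphi')'\kappa^2}{2\varphi'^2}+\frac{w\kappa\kappa'}{\varphi'}+\frac{w'\kappa^2}{\varphi'}\Big)du=\frac12\Big[\frac{w\kappa^2}{\varphi'}\Big]_0^1,
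\]
which is negative by \eqref{eps}.

Let $\mathcal H$ be the Hilbert space with squared norm $\|\alpha\|^2+P(\alpha)$. The operator $J:\mathcal H\to L^2$ is Hilbert--Schmidt, because $\int_0^1(1-v)b(v)\,dv<\infty$. Hence the last term of $Q$ is continuous along weakly convergent sequences in $\mathcal H$. If the lemma is false, there are unit vectors $\alpha_k\in\mathcal H$ with $Q(\alpha_k)>-1/k+k\|L\alpha_k\|^2$, and we may assume that they converge weakly to some $\alpha$. As $Q$ is bounded on the unit sphere, $L\alpha=0$. By weak lower semicontinuity of norms, $Q(\alpha)\ge\limsup Q(\alpha_k)\ge0$. The first paragraph now forces $\alpha=0$. But then $\limsup Q(\alpha_k)\le-\min(\varepsilon/2,1)$, a contradiction.
\end{proof}

\begin{lemma}\label{lem:res}
For $\re\lambda\ge0$, $\lambda\ne0$, we have $\|(\lambda-L)^{-1}\|\le C(|\lambda|^{-1}+|\lambda|^{-2})$.
\end{lemma}

\begin{proof}
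The resolvent exists by (S), Lemma \ref{lem:spec} and the compactness of $L$. It is continuous and $O(|\lambda|^{-1})$ at infinity, so only small $\lambda$ need be considered. Let $(\lambda-L)\beta=h$ and put $\alpha=L\beta\in H^1_0$. Then $\lambda\alpha=L\alpha+Lh$, whence
\[
 \|L\alpha\|\le|\lambda|\|\alpha\|+C\|h\|,\qquad \|\alpha'\|\le C|\lambda|^{-1}(\|\alpha\|+\|h\|).
\]
By \eqref{QL} we also have $0\le\re\lambda\int w|\alpha'|^2\le Q(\alpha)+C\|\alpha'\|\|h\|$. Lemma \ref{lem:garding} now gives
\[
 c\|\alpha\|^2\le C|\lambda|^2\|\alpha\|^2+C\|h\|^2+C|\lambda|^{-1}\|h\|(\|\alpha\|+\|h\|).
\]
For small $\lambda$ it follows that $\|\alpha\|\le C\|h\|/|\lambda|$. Since $\beta=(h+\alpha)/\lambda$, we are done.
\end{proof}

This bound allows us to estimate the error term of Lemma \ref{lem:garding}, on average over any finite time interval.

\begin{lemma}\label{lem:time}
For each $\theta>0$ there is $C_\theta$ such that, for all $\tau>0$ and $\alpha\in\mathcal C^1([0,\tau];L^2)$,
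\[
 \int_0^\tau\|L\alpha\|^2dt\le\theta\int_0^\tau\|\alpha\|^2dt+C_\theta\Big(\|\alpha(0)\|^2+\int_0^\tau\|\nu\|^2dt\Big),\qquad \nu=\dot\alpha-L\alpha .
\]
\end{lemma}

\begin{proof}
Write $|\cdot|_\tau$ for the norm of $L^2(0,\tau;L^2)$. Subtracting $e^{-t}\alpha(0)$ changes each of $\alpha$, $L\alpha$ and $\nu$ by at most $C\|\alpha(0)\|$ in this norm, so we may assume $\alpha(0)=0$. Extend $\nu$ by zero for $t>\tau$, and extend $\alpha$ by $\alpha(t)=\int_0^te^{(t-s)L}\nu(s)\,ds$. For $\gamma>0$ let $M\beta(t)=\gamma\int_0^te^{-\gamma(t-s)}\beta(s)\,ds$. Then $|M\beta|_\tau\le|\beta|_\tau$, and
\[
 L\alpha=M\dot\alpha+(\dot\alpha-M\dot\alpha)-\nu .
\]
Integration by parts gives $M\dot\alpha=\gamma(\alpha-M\alpha)$, so $|M\dot\alpha|_\tau\le2\gamma|\alpha|_\tau$. For $\re\lambda>\|L\|$ the Laplace transform of $\dot\alpha-M\dot\alpha$ is
\[
 \frac{\lambda^2}{\lambda+\gamma}(\lambda-L)^{-1}\hat\nu(\lambda).
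\]
By Lemma \ref{lem:res} the operator in front of $\hat\nu$ is analytic and bounded in $\re\lambda>0$. The Paley--Wiener theorem \cite{ABHN} states that, for functions with values in a Hilbert space, the Laplace transform is a multiple of an isometry from $L^2(\R_+)$ onto the Hardy space of this half-plane. Hence $|\dot\alpha-M\dot\alpha|_\tau\le C_\gamma|\nu|_\tau$. It remains to choose $\gamma$ small.
\end{proof}

The entropy does not notice a small group of players with very long waiting times, although such a group affects the payoffs. The next lemma deals with it. It holds for every game, with or without (S).

\begin{lemma}\label{lem:mean}
Let $x_0=2\varphi(1)$. Every solution of \eqref{rep} satisfies, for $t>0$,
\begin{equation}\label{mean}
 \dot\mu\le C\sqrt\sigma\,\mu-\tfrac14F(x_0)\,(\mu-\mu_G-x_0\sigma)_+^2 .
\end{equation}
If $\sigma\le s\le1/4$ on $[0,\tau]$, then $W(F_\tau)\le W(F_0)+Cs^{1/4}$. If $\sigma\to0$ as $t\to\infty$, then $W\to0$. The constants depend only on an upper bound for $\varphi'$, and not on $N$.
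\end{lemma}

\begin{proof}
Write $I=I^+-I^-$, where $I^\pm(x)=\int_0^x(I_x)_\pm\,dy$. Both $\alpha_+$ and $(I_x)_+$ vanish beyond $T$. On $[0,T)$ they are at most $\kappa(u)\min(1,\sigma/(1-u))$; for $(I_x)_+$ this follows from the convexity of $u^n$. Since $dx=(\varphi'/\kappa)\,du$, both have integral at most $2\sqrt\sigma\max\varphi'$. Therefore
\begin{equation}\label{Wmu}
 |\rho+I^+|\le C\sqrt\sigma,\qquad W=\mu-\mu_G+2\int_0^\infty\alpha_+\,dx\le\mu-\mu_G+C\sqrt\sigma .
\end{equation}
With covariances taken under $F$, we get $\dot\mu=\Cov(x,U)\le C\sqrt\sigma\mu-\Cov(x,I^-)$. Next,
\[
 \Cov(x,1_{\{x>y\}})=\int_0^\infty\big(F(\min(r,y))-F(r)F(y)\big)dr\ge F(y)\int_y^\infty\alpha_-\,dr .
\]
For finite $N$ we have $\varphi(1)\ge\int_0^y\kappa(G)\,dr\ge y\kappa(G(y))$. So on $[x_0,\infty)$ we have $G^n\ge1/2$ and $(I_x)_-\ge G^{n-1}\alpha_-\ge\alpha_-/2$. For $N=\infty$ we have $G=1$ and $(I_x)_-=1$ there. In both cases
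\[
 \Cov(x,I^-)=\int_0^\infty(I_x)_-(y)\Cov(x,1_{\{x>y\}})\,dy\ge\frac{F(x_0)}4\Big(\int_{x_0}^\infty\alpha_-\,dy\Big)^2 .
\]
As $\mu-\mu_G\le x_0\sigma+\int_{x_0}^\infty\alpha_-\,dy$, this proves \eqref{mean}.

If $\sigma\le s\le1/4$, then $F(x_0)\ge1/4$. Since $\mu_G\le\varphi(1)$, \eqref{mean} shows that $\dot\mu\le-(\mu-\mu_G)^2/128$ whenever $\mu-\mu_G\ge Cs^{1/4}$, for a suitable $C$. The remaining claims follow from this, \eqref{Wmu} and $\mu-\mu_G\le W$.
\end{proof}

We can now prove the main estimate. It is stated for two neighbouring games, so that it can be used again in Section \ref{sec:limit}.

\begin{proposition}\label{prop:main}
Fix a game satisfying {\rm(S)}. Denote its function $\varphi$ by $\varphi_*$, and let $J,\ell,L,w,P,Q$ be those of this game. There are $\eta>0$ and $C$ with the following property.

Take any game with $\|\varphi-\varphi_*\|_{\mathcal C^2}\le\eta$, and a solution of its replicator equation with $H(F_0)<\infty$. Define $\alpha,I,E,E_w$, the distances and the variable $u$ by means of this second game, and put $D=\|\alpha\|^2+E$. If
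\begin{equation}\label{hyp}
 \sigma\le\eta,\qquad W\le\eta,\qquad\|I-J\alpha\|^2\le\eta D,\qquad P(\alpha)\le E_w+\eta D
\end{equation}
for $0\le t\le\tau$, then
\[
 H(F_\tau)+\int_0^\tau D\,dt\le CH(F_0).
\]
\end{proposition}

\begin{proof}
We write $o(1)$ for quantities that tend to zero with $\eta$, uniformly in the second game, the solution and $t$. Since $E\le\sqrt{WD}$, \eqref{id1} and \eqref{hyp} give
\[
 \bar U-\ell(\alpha)=\int_0^1\big((\varphi'-\varphi_*')\alpha+I-J\alpha\big)du-E=o(1)\sqrt D .
\]
In particular $\|I-\bar U\|\le C\sqrt D$. By Taylor's formula,
\[
 w'B+wR=\big(\tfrac12(w\varphi_*')'+o(1)\big)\alpha^2=\big(\tfrac\varepsilon2+o(1)\big)\alpha^2 .
\]
We insert this in \eqref{id3}, and then use Lemma \ref{lem:garding} and \eqref{hyp}:
\begin{align*}
 \frac d{dt}H_w&=Q(\alpha)+P(\alpha)-E_w+o(1)D\\
 &\le-c\|\alpha\|^2+(1-c)P(\alpha)-E_w+C\|L\alpha\|^2+o(1)D\\
 &\le-c\big(\|\alpha\|^2+E_w\big)+C\|L\alpha\|^2+o(1)D .
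\end{align*}
So there are $c_1,C_1>0$ such that, for all small $\eta$,
\begin{equation}\label{diss}
 \frac d{dt}H_w\le-c_1D+C_1\|L\alpha\|^2 .
\end{equation}
By \eqref{id2}, the function $\nu=\partial_t\alpha-L\alpha$ equals
\begin{equation}\label{nu}
 \nu=\int_0^u\big((\varphi'-\varphi_*')\alpha+I-J\alpha-\bar U+\ell(\alpha)\big)dv+B+(I-\bar U)\alpha-\int_0^x\alpha I_x\,dy .
\end{equation}
The four terms have norms at most $o(1)\sqrt D$, $C\sigma\|\alpha\|$, $C\sigma\sqrt D$ and $E$. Thus $\|\nu\|^2=o(1)D$. We integrate \eqref{diss} and apply Lemma \ref{lem:time} with $\theta=c_1/(2C_1)$, noting that $\|\alpha\|^2\le H$ by \eqref{dist}. This gives
\[
 H_w(F_\tau)+\frac{c_1}2\int_0^\tau D\,dt\le H_w(F_0)+C_1C_\theta\Big(H(F_0)+o(1)\int_0^\tau D\,dt\Big).
\]
For small $\eta$ the last integral is absorbed on the left.
\end{proof}

\begin{theorem}\label{thm:stable}
Let $2\le N\le\infty$ and assume {\rm(S)}. There are $\delta>0$ and $C$ such that every solution of \eqref{rep} with $H(F_0)+W(F_0)\le\delta$ has the following properties:
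\begin{enumerate}[(i)]
 \item $H(F_t)\le CH(F_0)$ and $W(F_t)\le W(F_0)+CH(F_0)^{1/8}$ for all $t\ge0$;
 \item $\int_0^\infty\|F_t-G\|^2dt\le CH(F_0)$;
 \item $F_t\to G$, uniformly and in Wasserstein distance, as $t\to\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
We apply Proposition \ref{prop:main} with the two games equal, and claim that \eqref{hyp} holds whenever $W\le\delta_1$, for some $\delta_1>0$. The first two conditions follow from \eqref{dist}. For $N=\infty$ the other two are trivial, since $b=0$ and $I=0$ on $[0,T)$. For finite $N$ we have $\alpha I_x\ge G^{n-1}\alpha^2$, and $g+G^{n-1}$ is bounded away from zero. Hence $\int\alpha^2dx\le CD$. From $|I_x-nG^{n-1}\alpha|\le C\alpha^2$ we then get
\[
 \sup|I-J\alpha|\le CD,\qquad |P(\alpha)-E_w|\le C\sigma D .
\]
As $D\le\sigma^2+W$, the claim follows.

Suppose that $W\le\delta_1$ on $[0,\tau]$. Then $H\le CH(F_0)$ on this interval, so $\sigma\le C\sqrt{H(F_0)}$. If $\delta$ is small enough, Lemma \ref{lem:mean} gives $W\le W(F_0)+CH(F_0)^{1/8}\le\delta_1/2$ on $[0,\tau]$. Since $W$ is continuous in $t$, it never reaches $\delta_1$. This proves (i) and (ii).

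By (ii) and \eqref{dist}, $\int_0^\infty\sigma^3dt<\infty$. Moreover $\sigma$ is Lipschitz in $t$, because
\begin{equation}\label{lip}
 |\partial_t\alpha|\le\int|U-\bar U|\,dF\le2\big(\varphi(1)+\mu\big)
\end{equation}
and $\mu\le\mu_G+W$ is bounded. Hence $\sigma\to0$, and $W\to0$ by Lemma \ref{lem:mean}.
\end{proof}

No smoothness is required of the initial population. For $N=\infty$ it may also contain waiting times outside the support of $G$.

\section{Convergence in the limit of infinitely many players}\label{sec:limit}

We now take $V_k=V(k/N)$, and write $\varphi_N$, $G_N$, $b_N$ and $\Delta_N$ when the dependence on $N$ matters. If $V$ is continuous and $V(0)=0$, then $\varphi_N\to V$ uniformly, by Bernstein's theorem \cite{L}. If $V$ is regular, the convergence holds in $\mathcal C^2$. Indeed, the Bernstein coefficients of $\varphi_N'$ and $\varphi_N''$ are $n$ times the first differences and $n(n-1)$ times the second differences of the prizes, and these approximate $V'$ and $V''$ uniformly.

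The proof of Theorem \ref{thm:stable} linearizes $F^n$, which is accurate only for perturbations much smaller than $1/N$. It thus leaves open that the basin of attraction vanishes in the limit. To exclude this we do not linearize $I$ at all. We show instead that $I$ is negligible compared with the dissipation $E$ that it produces.

\begin{theorem}\label{thm:uniform}
Let $V$ be a regular prize function with $V'(0)<V'(1)$, and assume that $\Lambda$ has no zeros with $\re z\ge0$. Then there is $N_0$ such that the conclusions of Theorem \ref{thm:stable} hold for every $N$ with $N_0\le N\le\infty$, with $\delta$ and $C$ independent of $N$.
\end{theorem}

\begin{proof}
The limit game satisfies (S) by Lemma \ref{lem:spec}. We use it as the first game in Proposition \ref{prop:main}, so that $J=0$ and $P=0$, and we take the $N$-player game as the second. For large $N$ we have $\|\varphi_N-V\|_{\mathcal C^2}\le\eta$.

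Write $I_x=m\alpha$, where $m=\sum_{j=0}^{n-1}F^jG^{n-1-j}$. The Cauchy--Schwarz inequality gives $I(x)^2\le E\int_0^xm\,dy$, and so
\[
 \|I\|^2\le E\int_0^\infty(1-G)m\,dx=E\int_0^1\frac{(1-u)m}{1-u^n}\,\varphi_N'\,du .
\]
The fraction is at most $1$, because $F\le1$. It is also at most $m\le n(u+\sigma)^{n-1}$. If $\sigma\le s<1/2$, we split the integral at $u=1-2s$ and obtain
\[
 \|I\|^2\le\big(2s+n(1-s)^{n-1}\big)\,E\max\varphi_N' .
\]
Choosing first $s$ small and then $N_0$ large makes this at most $\eta D$ for all $N\ge N_0$. The functions $\varphi_N'$ are bounded above and away from zero, uniformly in $N\geq N_0$. By \eqref{dist} there is therefore a $\delta_1>0$, independent of $N$, such that $W\le\delta_1$ implies \eqref{hyp}. The constants of Lemma \ref{lem:mean} are independent of $N$ as well. The last two paragraphs of the proof of Theorem \ref{thm:stable} now apply unchanged.
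\end{proof}

In particular, by (ii) and \eqref{dist}, the total time during which $\sup|F_t-G_N|>s$ is at most $3CH(F_0)/s^3$, however large the contests are. Since $G_N\to V^{-1}$ \cite{HW}, the limit strategy then describes where nearby populations end up in all sufficiently large contests.

\section{Non-convergence in the static model}\label{sec:non}

We turn to the converse. Let $\X$ be the set of populations $f=p(G)g$, where $p\in\mathcal C[0,1]$ is positive with integral one. We give $\X$ the uniform topology of $p$, which makes it a Baire space. The cdfs of two members differ by at most $(1-u)\sup|p_1-p_2|$. Since $\kappa(u)\ge1-u$, both $H$ and $W$ are continuous on $\X$. For the same reason the payoff
\[
 U(u)=\varphi(F(u))-\int_0^u\varphi'(v)\frac{\kappa(F(v))}{\kappa(v)}\,dv,\qquad F(u)=\int_0^up\,dv,
\]
is a Lipschitz function of $p$ with values in $\mathcal C[0,1]$. So \eqref{rep} is an ordinary differential equation on $\X$ with a locally Lipschitz right-hand side. Its solutions stay in $\X$ for all $t\ge0$ by Appendix \ref{app:exist}. By continuous dependence on initial data, forwards and backwards, each time-$t$ map is continuous and open.

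A population can approach $G$ in Wasserstein distance without approaching it in $\X$. We must therefore control the nonlinear term $\nu=\partial_t\alpha-L\alpha$ under the sole assumption that $W$ is small.

\begin{lemma}\label{lem:lip}
For each $\eta>0$ there is $\delta>0$ such that any two populations in $\X$ with $W\le\delta$ satisfy $\sup|\nu_1-\nu_2|\le\eta\sup|\alpha_1-\alpha_2|$.
\end{lemma}

\begin{proof}
Put $d=\sup|\alpha_1-\alpha_2|$. By \eqref{nu} with $\varphi_*=\varphi$, and by \eqref{id1},
\[
 \nu=\int_0^u(I-J\alpha)\,dv-u\int_0^1(I-J\alpha)\,dv+uE-\int_0^x\alpha I_x\,dy+B+(I-\bar U)\alpha .
\]
For $N=\infty$ the first four terms vanish on $\X$. For finite $N$ the functions $I_x-nG^{n-1}\alpha$ and $\alpha I_x$ are polynomials in $\alpha$ that vanish to second order at $\alpha=0$. Their values for the two populations differ by at most $C(|\alpha_1|+|\alpha_2|)d$, so the first four terms differ by at most $C\delta d$. Also $|B_1-B_2|\le C\sqrt\delta\,d$, by \eqref{dist}.

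On $[0,T)$ we have $|I|\le C\delta$ and $|I_1-I_2|\le Cxd$. Then \eqref{id1} gives $|\bar U|\le C\delta$ and $|\bar U_1-\bar U_2|\le Cd$. So the last terms differ by at most $C\big(\delta+(1+x)|\alpha_2(x)|\big)d$. Finally
\[
 x|\alpha_2(x)|\le x\max\big(1-F_2(x),1-G(x)\big)\le2\delta+2\int_{x/2}^\infty(1-G)\,dy .
\]
Using this for large $x$, and \eqref{dist} for bounded $x$, we see that $(1+x)|\alpha_2|\to0$ uniformly as $\delta\to0$.
\end{proof}

The rest is the standard argument with an invariant cone.

\begin{theorem}\label{thm:unstable}
Let $2\le N\le\infty$ and assume that $\Delta$ has a zero with $\re z>0$. Then there are $\delta>0$ and a residual set of initial populations in $\X$ for which
\[
 \limsup_{t\to\infty}W(F_t)\ge\delta
\]
and $F_t$ does not converge, in Wasserstein distance, to any cdf. In particular this happens for initial populations with $H+W$ arbitrarily small.
\end{theorem}

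\begin{proof}
The operator $L$ is compact on the space of continuous functions vanishing at $0$ and $1$, and it has the same nonzero eigenvalues there as on $L^2$. Choose $0<a<a'$ such that there is no spectrum in $a\le\re\lambda\le a'$ and some spectrum to the right of this strip. Let $\xi=\xi_++\xi_-$ be the corresponding spectral decomposition, with $\xi_+$ belonging to the part on the right. Put
\[
 |\xi_+|=\sup_{t\ge0}e^{a't}\|e^{-tL}\xi_+\|_\infty,\qquad|\xi_-|=\sup_{t\ge0}e^{-at}\|e^{tL}\xi_-\|_\infty .
\]
Their sum is an equivalent norm, and $|e^{tL}\xi_+|\ge e^{a't}|\xi_+|$, $|e^{tL}\xi_-|\le e^{at}|\xi_-|$ for $t\geq0$. By Lemma \ref{lem:lip} we can choose $\delta$ so that, on $\{W\le\delta\}$, the map $\nu$ has Lipschitz constant at most $(a'-a)/2$ in this norm.

Let $Z$ be the closed set of initial populations in $\X$ with $W(F_t)\le\delta$ for all $t\ge0$. For two solutions starting in $Z$, the difference $\xi=\alpha_1-\alpha_2$ satisfies, for almost every $t$,
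\[
 \frac d{dt}\big(|\xi_+|-|\xi_-|\big)\ge a'|\xi_+|-a|\xi_-|-\frac{a'-a}2\big(|\xi_+|+|\xi_-|\big)=\frac{a+a'}2\big(|\xi_+|-|\xi_-|\big).
\]
Since $\xi$ is bounded, we must have $|\xi_+|\le|\xi_-|$ at $t=0$. Now take a real $\psi\ne0$ with $\psi_-=0$. It is the image under $L$ of a function in $H^1_0$, so $\psi\in\mathcal C^1[0,1]$. Adding a small nonzero multiple of $\psi$ to the cdf of a member of $Z$ gives a nearby member of $\X$, which cannot lie in $Z$. Hence $Z$ is nowhere dense. So are its preimages under the continuous open time-$k$ maps, $k=0,1,2,\dots$ Outside their union we have $\limsup W(F_t)\ge\delta$.

Suppose that such a solution converges to a cdf $F_\infty$. Then $\bar U(F_t)\to\bar U(F_\infty)$, and $U(x;F_t)\to U(x;F_\infty)$ for almost every $x$. If $U(x;F_\infty)>\bar U(F_\infty)$ on a subset of $[0,T)$ of positive measure, then $f_t\to\infty$ almost everywhere on that set, contrary to Fatou's lemma. So $F_\infty=G$ by Lemma \ref{lem:unique}, which contradicts $\limsup W(F_t)\ge\delta$.
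\end{proof}

To pass from $\Lambda$ to large finite $N$ we need no smoothness of $V$.

\begin{corollary}\label{cor:largeN}
Let $V$ be continuous and strictly increasing with $V(0)=0$, and let $V_k=V(k/N)$. Then $\Delta_N(z)\to e^{zV(1)}\Lambda(z)$ locally uniformly. If $\Lambda$ has a zero with $\re z>0$, the conclusions of Theorem \ref{thm:unstable} hold for all large finite $N$.
\end{corollary}

\begin{proof}
We compare $y_z$ with the solution of the same Volterra equation for $b=0$. Gr\"onwall's inequality gives
\[
 \Big|\Delta_N(z)-\int_0^1e^{z(\varphi_N(1)-\varphi_N(u))}du\Big|\le|z|e^{3\varphi_N(1)|z|}\int_0^1(1-v)b_N(v)\,dv .
\]
Since $(1-v)b_N\le\varphi_N'\min(1,nv^{n-1})$, the last integral is at most $ns^{n-1}\varphi_N(1)+\varphi_N(1)-\varphi_N(s)$ for every $s\in(0,1)$. This tends to $V(1)-V(s)$, which is arbitrarily small. The second claim follows from Hurwitz' theorem.
\end{proof}

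\section{Properties of the prize function and evolutionary stability}\label{sec:prop}

We now compare the criterion with the ESS condition, defined as in \cite{P,HW}. An ESS is a symmetric Nash equilibrium which does strictly better than any alternative best reply when one opponent uses that reply and the others use the ESS. Put $q=\varphi''/2+b$. Up to a positive factor, this is the function whose positivity is shown in \cite{HC} to be sufficient for an ESS. If $L\alpha=\lambda\alpha$ with $\lambda\neq0$, an integration by parts gives
\begin{equation}\label{q}
 \re\lambda\,\|\alpha'\|^2=\re\int_0^1\bar\alpha'A\alpha\,du=-\int_0^1q|\alpha|^2du .
\end{equation}

\begin{proposition}\label{prop:ess}
Let $N$ be finite. If the game has an ESS, then this ESS is $G$, we have $q\ge0$ on $(0,1)$, and {\rm(S)} holds.
\end{proposition}

\begin{proof}
The ESS is $G$ by Lemma \ref{lem:unique}. Take a real $\alpha\in\mathcal C_c^\infty(0,1)$ with $\alpha\ne0$ and $|\alpha'|<1$. Then $F=G+\alpha$ is a cdf and an alternative best reply. The payoff is symmetric and affine in the strategies of the $n$ opponents. So against one $F$-player and $n-1$ $G$-players the waiting time $x$ earns $A\alpha(x)/n$. The ESS condition reads $0<-\int\alpha'A\alpha\,du=\int q\alpha^2du$, and therefore $q\ge0$. Being a rational function with a pole at $1$, $q$ has finitely many zeros. By \eqref{q} all nonzero eigenvalues have negative real part.
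\end{proof}

Thus every ESS of the static model is stable. For the convex prizes of \cite{HW} the convergence is global, and no weight is needed.

\begin{theorem}\label{thm:convex}
Assume that $N$ is finite and $V_{k+1}-V_k$ is nondecreasing in $k$, or that $N=\infty$ and $V$ is regular and strictly convex. Then $W(F_t)\to0$ for every initial population with $H(F_0)<\infty$.
\end{theorem}

\begin{proof}
Here $\varphi$ is convex, so $R\geq0$, and \eqref{id3} with $w=1$ gives $\dot H=-\int R\,dG-E\le0$. Grouping the waiting times on either side of $x_0$ shows that $H\ge\frac12\log(1/F(x_0))-\log2$. Hence $F_t(x_0)$ is bounded away from zero. By \eqref{mean} $\mu$ is bounded, and by \eqref{lip} $\sigma$ is Lipschitz in $t$.

If $\sigma>s$, then $|\alpha|\ge s/2$ on a $u$-interval of length $s/2$. It follows that $-\dot H\ge c(s)>0$. For finite $N$ this is because $E\ge\min\varphi'\int u^{n-1}\alpha^2du$, and for $N=\infty$ it follows from strict convexity. As $H\geq0$, we conclude that $\sigma\to0$, and Lemma \ref{lem:mean} applies.
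\end{proof}

For other prizes and large $N$ we have to locate the zeros of $\Lambda$. For monotone densities this was done by G. P\'olya \cite{Po}, and (i) and the first case of (ii) below are essentially his. We include the short proof. We say that a regular $V$ satisfies (S) if its limit game does.

\begin{lemma}\label{lem:zeros}
\begin{enumerate}[(i)]
 \item If $V$ is regular, convex and not linear, then it satisfies {\rm(S)}.
 \item $\Lambda$ has a zero with $\re z>0$ if $V$ is continuous, strictly increasing and strictly concave with $V(0)=0$, and also if $V$ is regular with $V'(0)>V'(1)$.
 \item Among regular prize functions, with the $\mathcal C^2$ topology, those satisfying {\rm(S)} form an open set, and so do those for which $\Lambda$ has a zero with $\re z>0$. The union of the two sets is dense.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $T=V(1)$ and let $g$ be the density of $V^{-1}$, so that $\Lambda(z)=\int_0^Te^{-zx}g(x)\,dx$. This is positive for real $z$, and the zeros come in conjugate pairs. If $k\ge0$ is nonincreasing and integrable on $\R_+$, and $\omega>0$, then
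\[
 \int_0^\infty k(x)\sin\omega x\,dx=\sum_{j\ge0}\int_{2j\pi/\omega}^{(2j+1)\pi/\omega}\big(k(x)-k(x+\pi/\omega)\big)\sin\omega x\,dx,
\]
which is positive unless $k$ is a step function. In (i) we take $k=e^{-sx}g(x)$ on $(0,T)$, with $s\ge0$, and find that $\Lambda(s+i\omega)\ne0$. For strictly concave $V$ we take $k=e^{-sx}g(T-x)$ and find that $\Lambda$ has no zeros with $\re z\le0$. But $\Lambda$ has a zero. Otherwise Hadamard's theorem would give $\Lambda(z)=e^{cz}$, the transform of a point mass.

For regular $V$ we have
\begin{equation}\label{zL}
 z\Lambda(z)=g(0)-g(T)e^{-zT}+\int_0^Te^{-zx}g'(x)\,dx,
\end{equation}
with $g(0)=1/V'(0)$ and $g(T)=1/V'(1)$. By the Riemann--Lebesgue lemma the integral tends to zero as $|z|\to\infty$ in $\re z\ge0$. Replace $z$ by $z+2\pi ij/T$ and let the integer $j$ tend to infinity. Then \eqref{zL} converges locally uniformly in $\re z>0$ to $g(0)-g(T)e^{-zT}$. This limit has a positive zero if $V'(0)>V'(1)$, so Hurwitz' theorem completes (ii).

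The second set in (iii) is open by Hurwitz' theorem. Suppose that $V$ satisfies (S), so that $g(0)>g(T)$. A small change of $V$ in $\mathcal C^2$ causes a small change of $g(0)$, of $g(T)$, and of $g'1_{[0,T]}$ in $L^1(\R_+)$. By \eqref{zL}, any zeros of the perturbed transforms in $\re z\ge0$ lie in a fixed compact set, where they are excluded by uniform convergence. So the first set is open. Finally, let $V$ lie outside the second set. Then $g(0)\ge g(T)$ by (ii). For $s>0$ the density $e^{-sx}g(x)/\Lambda(s)$ has transform $\Lambda(z+s)/\Lambda(s)$. The inverse of its cdf is a regular prize function satisfying (S), and it tends to $V$ as $s\to0$.
\end{proof}

Condition (S) does not require convexity. Let $V$ be the inverse of
\begin{equation}\label{example}
 G(x)=x+\tfrac12x^2-\tfrac12x^3,\qquad0\le x\le1 .
\end{equation}
Then $g=1+x-\frac32x^2$, so $V$ is regular, $V'(0)=1<2=V'(1)$, and $V''<0$ on $[0,10/27)$. By \eqref{zL},
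\[
 \re\big(i\omega\Lambda(i\omega)\big)=1-\frac{\cos\omega}2-\frac{2\sin\omega}\omega+\frac{3(1-\cos\omega)}{\omega^2}.
\]
For $0<\omega<\pi$ we have $1-\cos\omega\ge\frac\omega2\sin\omega$, so this is at least $\frac12(1-\frac{\sin\omega}{\omega})>0$. For $\omega\ge\pi$ it is at least $\frac12-\frac1\pi>0$. The function $z\Lambda(z)$ is bounded in $\re z\ge0$, so by Poisson's formula its real part is positive in $\re z>0$ as well. Since $\Lambda(0)=1$, $V$ satisfies (S). We collect our results on large contests in a theorem.

\begin{theorem}\label{thm:final}
Consider the static model with prizes $V_k=V(k/N)$, where $V(0)=0$.
\begin{enumerate}[(i)]
 \item If $V$ is regular and not convex, there is no ESS for all large $N$.
 \item There is a nonempty $\mathcal C^2$-open set of regular prize functions such that, for all large $N$, the game has no ESS and yet $G_N$ is stable in the sense of Theorem \ref{thm:stable}, with constants independent of $N$.
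 \item If $V$ is continuous, strictly increasing and strictly concave, or regular with $V'(0)>V'(1)$, then for all large $N$ there is no ESS, and a residual set of populations in $\X$ have no limit in Wasserstein distance.
\end{enumerate}
In each case, how large $N$ must be depends on $V$.
\end{theorem}

\begin{proof}
In (i), choose $u\in(0,1)$ with $V''(u)<0$. Then $b_N(u)\to0$, so $q(u)\to V''(u)/2<0$, and Proposition \ref{prop:ess} excludes an ESS. For (ii), take a small neighbourhood of the prize function given by \eqref{example}, and use (i), Lemma \ref{lem:zeros}(iii) and Theorem \ref{thm:uniform}. In (iii), Lemma \ref{lem:zeros}(ii) and Corollary \ref{cor:largeN} show that $\Delta_N$ has a zero with $\re z>0$ for large $N$. Now apply Proposition \ref{prop:ess} and Theorem \ref{thm:unstable}.
\end{proof}

Part (i) confirms the expectation of \cite{HW} for regular $V$, and part (iii) contains their result for $V(u)=u^a$. Part (ii) shows that the lack of an ESS does not mean that selection abandons the equilibrium. By Lemma \ref{lem:zeros}(iii), the stability of $G_N$ for large $N$ is decided for an open and dense set of regular prize functions.

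Instability does not need many players. It occurs already with four, if essentially only the first player to leave loses.

\begin{corollary}
Let $4\le N<\infty$. The conclusions of Theorem \ref{thm:unstable} hold for every strictly increasing prize sequence sufficiently close to $(0,1,\dots,1)$.
\end{corollary}

\begin{proof}
The definitions of $L$ and $\Delta$, Lemma \ref{lem:spec} and \eqref{q} remain valid for the sequence $(0,1,\dots,1)$, for which $\varphi=1-(1-u)^n$. The function $\Delta$ depends continuously on the prizes. By Hurwitz' theorem it suffices to find a zero with $\re z>0$ for this sequence. On $(0,1)$ the upper bound in \eqref{b} is strict, so
\[
 q<\frac{\varphi'}{1-u}\Big(1-\frac{n-1}2\Big)\le0 .
\]
By \eqref{q} every zero of $\Delta$ has positive real part. If there were no zero, we would have $\Delta(z)=e^{cz}$ with $c=\Delta'(0)\le2\int_0^1v\varphi'\,dv=2/N<1$. But for $z>0$ we have $\Delta(z)\ge\int_0^1e^{z(1-\varphi(u))}du$, since $b\geq0$, and this has exponential growth rate $1$.
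\end{proof}

Some questions remain. For $N=2$ Theorem \ref{thm:convex} always applies, but we do not know whether a three-player game can be unstable. We have not treated the borderline case in which (S) fails although $\Delta$ has no zero with $\re z>0$. Outside the convex case our convergence results are local, and we have not described the motion of the populations that fail to converge.

\appendix
\section{Solving the replicator equation}\label{app:exist}

Let $f_0$ be a population. Put $c(x)=0$ for finite $N$ and $c(x)=x$ for $N=\infty$. For $h$ in the space $\mathcal B$ of continuous functions on $\R_+$ with a finite limit at infinity, let $F[h,t]$ be the cdf with density proportional to $f_0e^{h-tc}$. Then $F[h_t,t]$ solves \eqref{rep} if
\begin{equation}\label{ode}
 \dot h=U(\,\cdot\,;F[h,t])+c,\qquad h_0=0 .
\end{equation}
For $h$, $\tilde h$ and $t\geq0$ in bounded sets we have
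\[
 1-F[h,t]\le C(1-F_0),\qquad\big|F[h,t]-F[\tilde h,t]\big|\le C(1-F_0)\sup|h-\tilde h| .
\]
As $1-F_0$ is integrable, the right-hand side of \eqref{ode} takes values in $\mathcal B$, is continuous in $t$, and is Lipschitz in $h$ on bounded sets. So \eqref{ode} has a unique local solution, and this gives the solution of \eqref{rep} meant in the text.

For $N=\infty$ the right-hand side is $V(F)$, which is bounded. For finite $N$ it is bounded by $\varphi(1)+n\mu$. The expected cost is nondecreasing in $x$, so
\[
 \dot\mu=\Cov(x,U)\le\Cov(x,\varphi(F))\le\varphi(1)\mu .
\]
In both cases the solution therefore exists for all $t\ge0$.

On bounded time intervals we have $f_t\le Cf_0e^{-tc}$ and $|U-\bar U|\le C(1+c)$. In particular $U-\bar U$, which is the time derivative of $\log f_t$, is bounded on $[0,T)$. By dominated convergence, $t\mapsto F_t$ is $\mathcal C^1$ in the uniform norm, $\mu$ and $W$ are continuous, and $H_w$ may be differentiated under the integral sign when $H(F_0)<\infty$. The same is true of $\mu$ for $t>0$.

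\section{Uniqueness of the equilibrium}\label{app:unique}

In this appendix we prove Lemma \ref{lem:unique}. By right-continuity, $U(x;F)\le\bar U(F)$ for all $x\in[0,T)$. In particular $\bar U(F)\ge U(0;F)\ge0$, so the mean cost is finite. If $N=\infty$, the inequality also holds at $x=T$, where $U=0$. Thus it holds on the whole support of $F$.

On the other hand $\int\varphi(F)\,dF\ge\int_0^1\varphi\,du$, with strict inequality if $F$ has an atom, and so $\int U\,dF\ge\bar U(F)$ in the same way. Hence $F$ is continuous and $U=\bar U(F)$ on its support. If the support were not an interval starting at $0$, there would be points $0\le x<y$, with $y$ in the support, such that $F(x)=F(y)<1$. Then $U(x;F)>U(y;F)=\bar U(F)$, which is impossible. So $\bar U(F)=U(0;F)=0$, and
\[
 \varphi(F(x))=\int_0^x\kappa(F(y))\,dy
\]
as long as $F(x)<1$. This is the differential equation that defines $G$, and hence $F=G$.

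\end{document}
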